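# Learning to Rank with Unknown Thresholds: Which Users Have to Explore?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the clustered learning-to-rank model of Combes, Magureanu, Proutière and Laroche, each of $K$ user classes is interested in one of $K$ topics, and the mapping from classes to topics is one-to-one. They learn this mapping at a bounded cost, given a threshold that separates on-topic from off-topic relevance. We ask what the mapping costs when such a threshold exists but is not given. We allow the thresholds of different classes to differ by at most $\rho$, and we determine the optimal regret constant for every $\rho$. If the threshold is common, a single class can explore on behalf of all the others, although classes share no relevance probability. In general, $\Theta(K+\omega^2)$ of the $K(K-1)$ off-topic class–topic combinations have to be explored, where $\omega$ counts the classes whose best item is close to the lowest relevance level. Without the one-to-one property, $\Omega(K\omega)$ are needed. In two extreme cases, the exact constant is given by a cheapest violation of Hall's condition and by a fractional feedback arc set. We give a simple algorithm with a finite-time guarantee of the optimal order in $K$ and $\omega$, and a polynomial-time algorithm that attains the exact constant.

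**Keywords:** learning to rank; multi-armed bandits; clustered users; matchings

## 1. INTRODUCTION

We consider a service that answers each query with an ordered list of $L$ out of $N$ items. The user reads the list from the top and clicks on the first relevant item. As in [1], items are grouped into $K$ topics and users into $K$ classes, and class $k$ is interested in topic $h(k)$ only. The service sees the class of each user. It knows neither the relevance probabilities nor the bijection $h$.

The algorithm PIE-C of [1] learns $h$ at a cost that does not grow with the horizon $T$. It needs as input a number $d$ that lies above every off-topic relevance and below the best relevance of every class. A service that does not know the relevance probabilities is unlikely to know such a number. The obvious remedy is to let each class search the whole catalogue. Call a class together with a topic other than its own a *block*. The remedy explores all $K(K-1)$ blocks, and its regret is of order $KN\log T$.

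Is a threshold of any use if we only know that it exists? The following observation suggests that it is. Suppose that one class has searched the catalogue and that its $L$-th best item has relevance $\tau$. The threshold then lies below $\tau$. Any other class that has found an item of relevance above $\tau$ has therefore found its topic, and need not look elsewhere. Since $h$ is one-to-one, that topic is also ruled out for everybody else.

We determine exactly how much such deductions are worth. Our contributions are the following.

(i) We derive a regret lower bound and evaluate it. Its order is that of exploring $K+\omega^2$ blocks, with $\omega=0$ in the model of [1]. The one-to-one property can reduce the cost by a factor of order $\sqrt K$. We also obtain exact combinatorial formulas in two cases.

(ii) We propose PIE-S ("S" for "Scout"), an index algorithm that explores $K-1+\omega(\omega-1)$ blocks. With a common threshold, equally frequent classes, and fixed $L$ and gaps, its regret is $O(N\log T+KN\log N)$ at every horizon.

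(iii) We propose PIE-M ("M" for "Matching"). It runs in polynomial time per round, and its regret asymptotically equals the lower bound.

## 2. RELATED WORK

Bandits with cascade feedback were introduced in [1] and by Kveton et al. [2]. Their minimax regret was determined up to logarithmic factors by Vial et al. [3]. The closest work to ours is [1], from which we take the model, the two families of rewards, and the idea of exploring in a single slot. PIE-C requires $d$ and does not use the fact that $h$ is one-to-one. The algorithms of [2, 3] treat a single class. For classical bandits, bounded regret under similar prior knowledge is studied by Bubeck et al. [4].

It is known that some users can benefit from the exploration of others when they share parameters. This happens in linear contextual bandits [5], in models of free riding [6], and when contexts can be lumped together [7]. Here each class has its own parameters, and classes are linked by inequalities only. In bandits over matchings [8], the matching constrains the action, whereas here it constrains the unknown parameter.

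Our lower bound uses the method of Graves and Lai [9]. Generic algorithms attain bounds of this type under regularity conditions [9, 10, 11]. They leave the constant as the value of an abstract optimization problem, which here involves exponentially many decisions and mappings. PIE-M borrows from OSSB [10] the division of rounds into exploitation, estimation and tracking. The polyhedral fact behind Proposition 2 is due to Fulkerson [12]. To our knowledge, the question, the evaluation of the constant, and the scouting rule are new.

## 3. SYSTEM MODEL

### 3.1 Users, Items, and Thresholds

The $N$ items are partitioned into known topics $\mathcal N_1,\dots,\mathcal N_K$, where $K\ge2$ and each topic has at least $L$ items. The classes $k(n)$ of successive users are i.i.d., and each class has probability at least $\phi>0$. In round $n$, the decision maker sees $k(n)$ and displays a list $u(n)$ of $L$ distinct items. Item $i$ is relevant to a class-$k$ user with probability $\theta_{ki}$, independently of everything else. The items up to and including the first relevant one are *observed*. If none is relevant, all are observed.

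The $L$ items with the largest $\theta_{ki}$ are *optimal* for class $k$, and the others are *suboptimal*. We use the same words for the pairs $(k,i)$. Let $\sigma_k$ be the largest entry of row $k$ of $\theta$, and $\tau_k$ its $L$-th largest entry.

Fix a known $\rho\in[0,1]$. The parameter set $\Theta$ consists of all $\theta\in(0,1)^{K\times N}$ that satisfy two assumptions.

**(A1)** For some permutation $h$, the optimal items of each class $k$ lie in $\mathcal N_{h(k)}$. Moreover, with $\delta_k=\max_{i\notin\mathcal N_{h(k)}}\theta_{ki}$,
$$\delta_k<\tau_j+\rho\quad\text{for all }j,k.\tag{1}$$

**(A2)** There are no ties: the $L+1$ largest entries of each row are distinct, and $\sigma_k\ne\tau_j+\rho$ for $j\ne k$.

Condition (1) says that there exist thresholds $d_k\in(\delta_k,\tau_k)$ that differ by at most $\rho$. For $\rho=0$, (A1) is the model of [1] with its separation levels unknown. For $\rho=1$, condition (1) is void, and only the one-to-one property remains.

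### 3.2 Rewards and Regret

A click in slot $s$ earns $r(s)\in[0,1]$. Set $r(L+1)=0$ and $\Delta_s=r(s)-r(s+1)$. The expected reward of list $u$ for class $k$ is
$$\mu(u,k)=r(1)-\sum_{s=1}^L\Delta_s\prod_{s'\le s}(1-\theta_{ku_{s'}}).$$
The regret of an algorithm $\pi$ is
$$R^\pi_\theta(T)=\mathbb E\sum_{n\le T}\big[\max_u\mu(u,k(n))-\mu(u(n),k(n))\big].$$
The algorithm is *uniformly good* if $R^\pi_\theta(T)=o(T^a)$ for all $a>0$ and all $\theta\in\Theta$.

Let $p_k$ be the product of $1-\theta_{ki}$ over the $L-1$ best items of class $k$, and let $p=\min_kp_k$. Every displayed item is observed with probability at least $p$. We treat the two reward families solved in [1]. Each has an *exploration slot*, and a *price* $w_{ki}$ for each suboptimal pair.

**Case 1:** $\Delta_s\ge\Delta_L>0$ for all $s$. The exploration slot is $L$, and $w_{ki}=\Delta_L(\tau_k-\theta_{ki})$.

**Case 2:** $\Delta_s=0$ for $s<L$, and $\Delta_L>0$. The exploration slot is $1$, and $w_{ki}=\Delta_Lp_k(\tau_k-\theta_{ki})$.

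The next lemma underlies Propositions 1 and 2 of [1]. We prove it in the appendix.

**LEMMA 1.** *The regret of displaying $u$ to class $k$ is at least $\sum_iw_{ki}\,\mathbb P[i\text{ is observed}]$, where the sum is over the suboptimal items of $u$. Equality holds if $u$ consists of the $L-1$ best items in order, with one suboptimal item inserted in the exploration slot.*

Throughout, $I(a,b)$ is the Kullback–Leibler divergence between Bernoulli laws of means $a$ and $b$.

## 4. REGRET LOWER BOUNDS

### 4.1 A Generic Lower Bound

For a permutation $g\ne h$, let $S(g)=\{k:g(k)\neq h(k)\}$ be the set of classes that it moves. We call $g$ a *rival* if
$$\sigma_k<\tau_j+\rho\quad\text{for all }k\in S(g),\ j\notin S(g).$$
For $k\in S(g)$, define the level
$$z_k(g)=\max\Big\{\sigma_k,\ \max_{j\in S(g)}\sigma_j-\rho\Big\}.$$

Let $x\ge0$ be a vector indexed by the suboptimal pairs. Think of $x_{ki}\log T$ as a number of observations. The *evidence* that $x$ provides against block $(k,\ell)$ at level $z\geq\sigma_k$ is
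$$y_{k\ell}(x,z)=\min_{J\subset\mathcal N_\ell,\ |J|=L}\ \sum_{i\in J}x_{ki}I(\theta_{ki},z).$$
It is nondecreasing in $z$. Let $\mathcal X(\theta)$ be the set of all $x\geq 0$ such that
$$x_{ki}I(\theta_{ki},\tau_k)\ge1\quad\text{for all suboptimal }(k,i)\text{ with }i\in\mathcal N_{h(k)},\tag{2}$$
$$\sum_{k\in S(g)}y_{kg(k)}(x,z_k(g))\ge1\quad\text{for all rivals }g.\tag{3}$$

**THEOREM 1.** *For every uniformly good algorithm $\pi$ and every $\theta\in\Theta$,*
$$\liminf_{T\to\infty}\frac{R^\pi_\theta(T)}{\log T}\ge c(\theta):=\min_{x\in\mathcal X(\theta)}\langle w,x\rangle .$$

Constraints (2) and (3) involve disjoint variables. Hence $c=c_{\rm item}+c_{\rm map}$, where
$$c_{\rm item}=\sum_k\ \sum_{i\in\mathcal N_{h(k)}\text{ suboptimal}}\frac{w_{ki}}{I(\theta_{ki},\tau_k)}$$
is the constant that PIE-C attains with a known threshold. Theorem 3 will show that $c$ is attained. Thus $c_{\rm map}$ is exactly the cost of not knowing the thresholds.

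### 4.2 The Cost of the Mapping

In this subsection we label the topics so that $h$ is the identity. We first price a single block. For $\ell\ne k$ and $z\in[\sigma_k,1)$, sort the numbers $w_{ki}/I(\theta_{ki},z)$, $i\in\mathcal N_\ell$, as $v_1\ge v_2\ge\cdots$. Define
$$a_{k\ell}(z)=\min_{0\le j<L}\ \frac1{L-j}\sum_{i>j}v_i .$$

**LEMMA 2.** *For every $y\ge0$, the minimum of $\sum_{i\in\mathcal N_\ell}w_{ki}x_{ki}$ subject to $y_{k\ell}(x,z)\ge y$ is $a_{k\ell}(z)\,y$.*

Write $\sigma_{\max}=\max_k\sigma_k$, $\underline a=\min_{k\ne\ell}a_{k\ell}(\sigma_{\max})$ and $\bar a=\max_{k\ne\ell}a_{k\ell}(\sigma_k)$.

**1) Arbitrary $\rho$.** Let
$$W_j=\{k\ne j:\sigma_k<\tau_j+\rho\}.$$
These are the classes whose topic remains in doubt after class $j$ has searched the catalogue. The *scout* $j^\star$ is the smallest index that minimizes $|W_j|$. We set $W=W_{j^\star}$ and $\omega=|W|$. If $\rho=0$ then $\omega=0$, as one sees by taking a class with the smallest $\tau_j$.

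**PROPOSITION 1.** *For every $\theta\in\Theta$,*
$$\underline a\,\max\Big\{K-1,\binom\omega2\Big\}\ \le\ c_{\rm map}\ \le\ \bar a\,\Big(K-1+\binom\omega2\Big).$$
*If an algorithm is uniformly good on the larger parameter set where $h$ is an arbitrary map, then at $\theta$ it satisfies*
$$\liminf_{T\to\infty} R^\pi_\theta(T)/\log T\ge c_{\rm item}+\underline a\,\omega(K-1).$$

For example, take Case 1 with topics of equal size, off-topic relevances at most $0.1$, and optimal relevances in $[0.3,0.6]$. Then $\underline a$ and $\bar a$ are both within absolute constants of $\Delta_LN/(KL)$, so
$$c_{\rm map}\asymp\Delta_L\,\frac NL\Big(1+\frac{\omega^2}K\Big).$$
Every value of $\omega<K$ occurs. To see this, take $\rho=0.1$, place the optimal relevances of $\omega+1$ classes in $[0.3,0.35]$, and place those of the others in $[0.5,0.6]$. At $\omega\approx\sqrt K$, the one-to-one property reduces the cost of the mapping by a factor of order at least $\sqrt K$.

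**2) A common threshold and overlapping classes.** The next case includes the synthetic experiment of [1], in which all classes have the same relevance profile.

**PROPOSITION 2.** *Suppose that $\rho=0$ and that $\bigcup_k[\tau_k,\sigma_k]$ is an interval. Then*
$$c_{\rm map}=\min_{\substack{A,B\subset\{1,\dots,K\}\\|A|+|B|>K}}\ \frac1{|A|+|B|-K}\sum_{k\in A}\ \sum_{\ell\in B\setminus\{k\}}a_{k\ell}(\sigma_{\max}).$$

An optimal algorithm can thus pick a set $A$ of classes and a set $B$ of topics, and explore only the blocks in $A\times B$. Removing these blocks violates Hall's condition for a matching that moves every class. One option is that a single class explores every topic. Another is that every class explores a single topic.

**3) Unrelated thresholds.**

**PROPOSITION 3.** *Suppose that $\rho=1$. Then $c_{\rm map}$ is the minimum weight of a fractional feedback arc set of the complete digraph on the classes:*
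$$c_{\rm map}=\min\Big\{\sum_{k\ne\ell}a_{k\ell}(\sigma_k)\,y_{k\ell}\ :\ y\ge0,\ \sum_{(k,\ell)\in C}y_{k\ell}\ge1\text{ for every directed cycle }C\Big\}.$$

Taking $y\equiv1/2$ shows that $c_{\rm map}$ is at most half the total price of all blocks. The cycles of length two show that it is exactly half when the prices are symmetric.

### 4.3 Proofs: Lower Bounds

#### 4.3.1 Proof of Theorem 1

Let $t_{ki}$ be the number of observations of $(k,i)$ in $T$ rounds. Consider $\lambda\in\Theta$ that agrees with $\theta$ on all $\theta$-optimal pairs, but under which some class $k$ has a different set of optimal items.

Let $G$ be the event that class $k$ is shown a list made of its $\theta$-optimal items at least $\phi T/2$ times. By Lemma 1, such lists have positive regret under $\lambda$. Markov's inequality then gives $\mathbb P_\lambda[G]=o(T^{a-1})$ for every $a>0$.

On $G^c$, either class $k$ arrives fewer than $3\phi T/4$ times, or it is shown more than $\phi T/4$ lists that are suboptimal under $\theta$. Hence $\mathbb P_\theta[G^c]=o(T^{a-1})$ as well.

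By the chain rule, the divergence between the two laws of the history is
$$D=\sum_{j,i}\mathbb E_\theta[t_{ji}]\,I(\theta_{ji},\lambda_{ji}).$$
The Bretagnolle–Huber inequality states that $\mathbb P_\theta[G^c]+\mathbb P_\lambda[G]\ge e^{-D}/2$. Therefore $\liminf D/\log T\ge1$.

By Lemma 1, $R^\pi_\theta(T)\ge\sum w_{ki}\mathbb E_\theta[t_{ki}]$. We may assume that the lower limit in the theorem is finite. All prices are positive, so along some subsequence attaining this limit, $\mathbb E_\theta[t_{ki}]/\log T$ converges to a number $x_{ki}$ for every suboptimal pair. For every $\lambda$ as above,
$$\sum x_{ki}I(\theta_{ki},\lambda_{ki})\ge1.\tag{4}$$
It remains to show that $x\in\mathcal X(\theta)$.

*Constraint (2).* Raise the single entry $\theta_{ki}$ to $\tau_k+\eta$. For small $\eta>0$, the resulting $\lambda$ lies in $\Theta$ and makes $i$ optimal. Let $\eta\to0$ in (4).

*Constraint (3).* Let $g$ be a rival and $S=S(g)$. For each $k\in S$, choose $L$ items of $\mathcal N_{g(k)}$ and raise their entries in row $k$ to values in $(z_k(g),z_k(g)+\eta)$. Choose these values so that (A2) holds.

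Mark the quantities of the new parameter $\lambda$ with primes. Its mapping is $g$. For $k\in S$ we have $\delta'_k=\sigma_k$ and $\tau'_k>z_k(g)\ge\tau_k$, and the other rows are unchanged. We check that $\delta'_k<\tau'_j+\rho$ in all cases:

- For $k\notin S$, it follows from (1) and $\tau'_j\ge\tau_j$.
- For $k\in S$ and $j\notin S$, it is the definition of a rival.
- For $k,j\in S$, it follows from $\sigma_k\le z_j(g)+\rho$.

So $\lambda\in\Theta$ for small $\eta$. Letting $\eta\to0$ in (4) and minimizing over the chosen items gives (3). □

#### 4.3.2 Proof of Lemma 2

Write $a=a_{k\ell}(z)$ and $\xi_i=x_{ki}I(\theta_{ki},z)$, with items numbered as in the sorted sequence $(v_i)$. The cost is $\sum v_i\xi_i$, and the evidence is the sum of the $L$ smallest $\xi_i$.

Let $j$ attain the minimum that defines $a$. Taking $\xi_i=0$ for $i\le j$ and $\xi_i=y/(L-j)$ for $i>j$ gives evidence $y$ at cost $ay$.

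Conversely, set $\alpha_i=\min(1,v_i/a)$. If exactly $j'$ of the $v_i$ exceed $a$, then
$$\sum_i\alpha_i=j'+a^{-1}\sum_{i>j'}v_i\ge L.$$
Since $0\le\alpha_i\le1$, the sum $\sum\alpha_i\xi_i$ is at least the sum of the $L$ smallest $\xi_i$. Hence $\sum v_i\xi_i\ge a\sum\alpha_i\xi_i\ge ay$. □

#### 4.3.3 Proof of Proposition 1

*Lower bound.* We have $z_k(g)\le\sigma_{\max}$. By Lemma 2, any feasible $x$ therefore spends at least $\underline a$ on the blocks $(k,g(k))$, $k\in S(g)$, of each rival $g$. It suffices to exhibit rivals with disjoint blocks.

The $K-1$ nontrivial cyclic shifts move every class, so they are rivals, and their blocks are disjoint. Next, let $j_0$ minimize $\tau_j$. Every $k\in W_{j_0}$ satisfies $\sigma_k<\tau_j+\rho$ for all $j$. Hence every transposition of two classes of $W_{j_0}$ is a rival. These transpositions have disjoint blocks, and $|W_{j_0}|\ge\omega$.

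*Upper bound.* Buy one unit of evidence, at level $\sigma_k$, on each block $(k,\ell)$ such that $k=j^\star$, or such that $k,\ell\in W$ and $k<\ell$. A rival that moves $j^\star$ uses a block of the first kind. A rival that fixes $j^\star$ moves only classes of $W$. It sends the smallest moved class to a larger one, and so uses a block of the second kind.

*Arbitrary maps.* On the larger parameter set, the proof of Theorem 1 applies unchanged to maps $g$ that are not injective. Moving a single class of $W_{j_0}$ to any other topic is then a rival. This gives at least $\omega(K-1)$ rivals with disjoint blocks. □

#### 4.3.4 Proofs of Propositions 2 and 3

Under the hypotheses of Proposition 2, a rival with a fixed point would satisfy $\max_{k\in S(g)}\sigma_k<\min_{j\notin S(g)}\tau_j$. This would disconnect the union of the intervals. So the rivals are exactly the derangements, and all levels equal $\sigma_{\max}$.

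Write $a_{k\ell}=a_{k\ell}(\sigma_{\max})$. By Lemma 2, $c_{\rm map}$ is the minimum of $\sum a_{k\ell}y_{k\ell}$ over all $y\ge0$ that give weight at least 1 to every derangement. Let $c^\star$ be the claimed value.

Every permutation has at least $|A|+|B|-K$ of its pairs in $A\times B$. So the vector equal to $1/(|A|+|B|-K)$ on the blocks of $A\times B$, and to zero elsewhere, is feasible. Hence $c_{\rm map}\le c^\star$.

For the converse, build a network with arcs of capacity $c^\star$ from a source to each class and from each topic to a sink. Add an arc of capacity $a_{k\ell}$ from class $k$ to each topic $\ell\ne k$. Consider a cut whose source side contains the set of classes $A$ and whose sink side contains the set of topics $B$. By the definition of $c^\star$, its capacity is
$$c^\star(2K-|A|-|B|)+\sum_{k\in A}\sum_{\ell\in B\setminus\{k\}}a_{k\ell}\ \ge\ c^\star K .$$
Hence there is a flow $(\Phi_{k\ell})$ of value $c^\star K$. The matrix $\Phi/c^\star$ is doubly stochastic with zero diagonal. By Birkhoff's theorem it is a mixture of derangements. Every feasible $y$ therefore satisfies
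$$\sum a_{k\ell}y_{k\ell}\ge\sum\Phi_{k\ell}y_{k\ell}\ge c^\star.$$
This proves Proposition 2.

If $\rho=1$, every permutation other than the identity is a rival, and $z_k(g)=\sigma_k$. The constraints for single cycles imply all the others. Lemma 2 then gives Proposition 3. □

## 5. A SIMPLE ALGORITHM

### 5.1 The PIE-S Algorithm

All statistics in round $n$ are computed from the previous rounds, for all classes. Let $t_{ki}$ be the number of observations of $(k,i)$, and let $\underline t=\min_{k,i}t_{ki}$. Let $\hat\theta_{ki}$ be the empirical mean, set to zero if $t_{ki}=0$.

The *leaders* $\mathcal L_k$ are the $L$ items with the largest $\hat\theta_{ki}$, in decreasing order, with ties broken by index. The empirical means of the first and last leader are $\hat\sigma_k$ and $\hat\tau_k$. Class $k$ *claims* the topic $\hat h(k)$ of its first leader. To *explore* a non-leader $i$ means to display the first $L-1$ leaders with $i$ inserted in the exploration slot.

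Compute a scout $\hat j$ and a set $\hat W$ from $(\hat\sigma,\hat\tau)$ as in Section 4.2. Topic $\ell$ is *open* to class $k$ if at least one of the following holds:

- $\ell=\hat h(k)$;
- $k=\hat j$;
- $k\in\hat W$, and no class outside $\hat W$ claims $\ell$.

Let $f(n)=\log(n+2)+4\log\log(n+2)$, and define the KL-UCB index
$$b_{ki}=\max\{q\le 1:t_{ki}I(\hat\theta_{ki},q)\le f(n)\}.$$
Let $\mathcal B_k$ be the set of non-leaders $i$ whose topic is open to $k$ and which satisfy $b_{ki}\ge\hat\tau_k$.

The algorithm starts with a warm-up whose length depends on the data. Define the *margin* $m(\theta)$ as the smallest of the following numbers:

- the gaps between consecutive values among the $L+1$ largest entries of a row;
- $\tau_j+\rho-\delta_k$, for all $j,k$;
- $|\tau_j+\rho-\sigma_k|$, for $j\ne k$.

For a matrix in $[0,1]^{K\times N}$, use the same definition if (A1) and (A2) hold, and set $m=0$ otherwise. A perturbation of sup norm less than $m/2$ preserves the optimal items and both assumptions. It follows that $m$ is 2-Lipschitz in the sup norm. Finally, let $\beta(t)=\sqrt{\log(2N^3t)/t}$, which is decreasing for $t\ge1$.

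> **Algorithm PIE-S**
>
> **Warm-up.** Until $\underline t\ge1$ and $m(\hat\theta)\ge6\beta(\underline t)$ first hold, display any list that starts with the least observed item of class $k(n)$.
>
> **Afterwards.** If $\mathcal B_{k(n)}=\emptyset$, display $\mathcal L_{k(n)}$. Otherwise, with probability $1/2$ display $\mathcal L_{k(n)}$, and with probability $1/2$ explore a uniformly chosen item of $\mathcal B_{k(n)}$.

Let $\mathcal P$ be the set of suboptimal pairs $(k,i)$ such that $i\in\mathcal N_{h(k)}$, or $k=j^\star$, or $k\in W$ and $i\in\bigcup_{j\in W}\mathcal N_{h(j)}$. Its off-topic part consists of $K-1+\omega(\omega-1)$ blocks.

**THEOREM 2.** *There is an absolute constant $C$ such that, for $\pi=$ PIE-S, all $\theta\in\Theta$ and all $T\ge1$,*
$$R^\pi_\theta(T)\le f(T)\sum_{(k,i)\in\mathcal P}\frac{w_{ki}}{I(\theta_{ki}+\gamma,\tau_k-\gamma)}+\frac C{\phi\gamma^2}\Big(N\log\frac N\gamma+\frac Kp\Big),$$
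*where $\gamma=m(\theta)/4$. The second term also bounds the expected total number of rounds in which a class outside $W\cup\{j^\star\}$ is shown an off-topic item.*

In particular, with a common threshold, all classes but one learn their topic at a bounded cost.

### 5.2 Proof: Regret Upper Bound for PIE-S

#### 5.2.1 Preliminaries

We generate the successive observations of each pair from an i.i.d. sequence, independent of the other sequences and of the arrivals. Let $\hat\theta_{ki}^{(t)}$ be the mean of its first $t$ terms. Call an estimate *inaccurate* if its error exceeds $\gamma$.

We use the following counting principle several times. Let $H$ be a set of rounds, with a *designated* pair for each $n\in H$. Suppose that membership in $H$ and the designated pair are determined by the previous rounds. If that pair is observed with conditional probability at least $q$, then
$$q\,\mathbb E|H|\le\mathbb E\,|\{n\in H:\text{the designated pair is observed}\}|.\tag{5}$$
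Each observation increases a count, so the rounds on the right correspond to distinct triples $(k,i,t_{ki})$.

Among the rounds after the warm-up, define two sets:

- $\mathcal D$: for some class $k$, a leader or a member of $\mathcal B_k$ has an inaccurate estimate.
- $\mathcal E$: some optimal pair has $b_{ki}<\theta_{ki}$.

The other rounds after the warm-up are *good*.

**LEMMA 3.** *In a good round, the leaders of every class are its optimal items in decreasing order of relevance. Moreover, $\hat j=j^\star$ and $\hat W=W$.*

*Proof.* We first show that if $h(k)$ is open to $k$, then the leaders of $k$ are its optimal items. Otherwise some leader is suboptimal. Its estimate is accurate, so $\hat\tau_k\le\tau_k-3\gamma$. Some optimal item $i$ is not a leader, and $b_{ki}\ge\theta_{ki}>\hat\tau_k$, so $i\in\mathcal B_k$. But $\hat\theta_{ki}\le\hat\tau_k\le\theta_{ki}-3\gamma$, so the round lies in $\mathcal D$, a contradiction.

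All topics are open to $\hat j$. Hence $\hat j$ claims its true topic, and $\hat\tau_{\hat j}\ge\tau_{\hat j}-\gamma$. Any class $k$ that claims a wrong topic has an off-topic first leader, so
$$\hat\sigma_k\le\delta_k+\gamma\le\tau_{\hat j}+\rho-3\gamma<\hat\tau_{\hat j}+\rho .$$
Thus $k\in\hat W$, and all classes outside $\hat W$ claim their true topics. Since $h$ is one-to-one, none of them claims $h(k)$. So $h(k)$ is open to $k$, and by the first paragraph $k$ cannot claim a wrong topic.

Therefore $\hat h=h$, and the first paragraph applies to every class. The order of the leaders and the values of $\hat j$ and $\hat W$ are correct because the leaders' errors are at most $\gamma$ and the margin is $4\gamma$. □

#### 5.2.2 Proof of Theorem 2

*The warm-up.* Let $\nu$ be the smallest $t\ge1$ such that $\beta(t)\le\gamma/3$ and all $\hat\theta^{(t')}_{ki}$ with $t'\ge t$ are accurate. Hoeffding's inequality and a union bound give $\mathbb E\nu=O(\gamma^{-2}\log(N/\gamma))$.

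If $\underline t\ge\nu$, then $m(\hat\theta)\ge2\gamma\ge6\beta(\underline t)$. So the warm-up is over once every class has arrived $N\nu$ times. By a Chernoff bound, the expected time for every class to arrive $M$ times is $O((M+\log K)/\phi)$. Since $\nu$ is independent of the arrivals, the warm-up has expected length $O(N\phi^{-1}\gamma^{-2}\log(N/\gamma))$.

*The set $\mathcal D$.* Let $F$ be the event that $|\hat\theta_{ki}^{(t)}-\theta_{ki}|\le\beta(t)$ for all $k,i$ and all $t\ge1$. Then
$$\mathbb P[F^c]\le KN\sum_{t\ge1}\frac{1}{2N^6t^2}\le N^{-4}.$$
On $F$, at the end of the warm-up, $4\gamma\ge m(\hat\theta)-2\beta(\underline t)\ge4\beta(\underline t)$. Hence all later estimates are accurate, and $\mathcal D$ is empty.

In a round of $\mathcal D$, designate an offending pair. It is observed with probability at least $\phi p/(2N)$. By (5),
$$\frac{\phi p}{2N}\,\mathbb E|\mathcal D|\le\sum_{k,i}\sum_{t\ge1}\mathbb P\big[F^c,\ \hat\theta_{ki}^{(t)}\text{ inaccurate}\big]\le KN\sum_{t\ge1}\sqrt{N^{-4}\cdot2e^{-2t\gamma^2}}\le\frac{\sqrt2K}{N\gamma^2}.$$
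So $\mathbb E|\mathcal D|\le3K/(\phi p\gamma^2)$.

*The set $\mathcal E$.* Theorem 10 of [13] gives $\mathbb P[b_{ki}<\theta_{ki}]\le e\lceil f(n)\log n\rceil e^{-f(n)}$ in each round $n\geq 2$. This is summable, so $\mathbb E|\mathcal E|=O(KL)=O(N)$.

*Good rounds.* By Lemma 3, a good round either displays an optimal list or explores a pair $(k,i)\in\mathcal P$. In the second case $\hat\theta_{ki}\le\theta_{ki}+\gamma$ and $b_{ki}\ge\tau_k-\gamma$, so
$$1\le t_{ki}\le\frac{f(T)}{I(\theta_{ki}+\gamma,\tau_k-\gamma)}.$$
The right side thus bounds the number of observations of $(k,i)$ in good rounds. By the equality case of Lemma 1, good rounds contribute at most the first term of the theorem. Every other round costs at most 1. Finally, classes outside $W\cup\{j^\star\}$ see no off-topic item in a good round. □

## 6. AN OPTIMAL ALGORITHM

### 6.1 The PIE-M Algorithm

Let $\tilde f(n)=\log(n+2)+(KL+2)\log\log(n+2)$. Round $n$ is *certified* if $\hat\theta\in\Theta$ and the vector $(t_{ki}/\tilde f(n))$, indexed by the non-leaders, lies in $\mathcal X(\hat\theta)$. Let $\kappa$ be the number of earlier uncertified rounds.

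For $\lambda\in\Theta$ and $\epsilon>0$, let $x(\lambda,\epsilon)$ be the minimizer of $\langle w(\lambda),x\rangle+\epsilon\|x\|_2^2$ over $\mathcal X(\lambda)$. The quadratic term prevents the algorithm from oscillating between several optimal plans and paying for all of them.

> **Algorithm PIE-M**
>
> **(i) Exploitation.** If the round is certified, display $\mathcal L_{k(n)}$.
>
> **(ii) Estimation.** Otherwise, if $\hat\theta\notin\Theta$ or $\underline t\le\sqrt\kappa$, display any list that starts with the least observed item of class $k(n)$.
>
> **(iii) Tracking.** Otherwise, compute $\hat x=x(\hat\theta,\underline t^{-1/6})$. Explore the first non-leader $i$ with $t_{k(n)i}<\hat x_{k(n)i}\tilde f(n)$. If there is none, display $\mathcal L_{k(n)}$.

There may be $K!-1$ rivals, but each round takes polynomial time. Fix a class $k_0$, and consider the rivals in which $k_0$ is a moved class with the largest $\sigma_k$. They are the perfect matchings of the following bipartite graph:

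- Class $k$ may take a topic $\ell\ne h(k)$ if $\sigma_k\le\sigma_{k_0}$. The edge costs $y_{k\ell}(x,\max\{\sigma_k,\sigma_{k_0}-\rho\})$.
- Class $k\ne k_0$ may keep $h(k)$ if $\sigma_{k_0}<\tau_k+\rho$. The edge costs nothing.

So (3) is checked by solving $K$ assignment problems. Dualizing these problems, and the minima that define $y_{k\ell}$, describes $\mathcal X$ by $O(K^2N)$ linear inequalities in $x$ and auxiliary variables. Step (iii) is therefore a convex quadratic program of polynomial size.

**THEOREM 3.** *For $\pi=$ PIE-M and every $\theta\in\Theta$,*
$$\lim_{T\to\infty}\frac{R^\pi_\theta(T)}{\log T}=c(\theta).$$

### 6.2 Proof: Regret Upper Bound for PIE-M

Keep $\gamma=m(\theta)/4$. In this proof, implied constants may depend on everything except $T$.

#### 6.2.1 Certified rounds

Let $\mathcal D'$ be the set of certified rounds in which some leader has an inaccurate estimate. That leader is observed with probability at least $\phi p$. By (5) and Hoeffding's inequality, $\mathbb E|\mathcal D'|\le KN/(\phi p\gamma^2)$.

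Let $\mathcal E'$ be the set of rounds $n$ in which some set $\mathcal J$ of optimal pairs satisfies
$$\hat\theta_{ki}\le\theta_{ki}-\gamma\ \text{ on }\mathcal J,\qquad\sum_{(k,i)\in\mathcal J}t_{ki}I(\hat\theta_{ki},\theta_{ki})\ge\tilde f(n).\tag{6}$$
Lemma 4 in the appendix shows that $\mathbb E|\mathcal E'|<\infty$. We now prove that a certified round outside $\mathcal D'\cup\mathcal E'$ has no regret. Let $S=\{k:\hat h(k)\ne h(k)\}$.

First take $j\notin S$, and suppose that one of its leaders is suboptimal. Then $\hat\tau_j\le\tau_j-3\gamma$, and some optimal item $i$ is not a leader. Constraint (2) for $\hat\theta$ gives $t_{ji}I(\hat\theta_{ji},\hat\tau_j)\ge\tilde f(n)$. Since $\hat\theta_{ji}\le\hat\tau_j\le\theta_{ji}-3\gamma$, condition (6) holds with $\mathcal J=\{(j,i)\}$. This is a contradiction. So the leaders of $j$ are its optimal items, and $\hat\tau_j\ge\tau_j-\gamma$.

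Now suppose that $S\ne\emptyset$. For $k\in S$ we have $\hat\sigma_k\le\delta_k+\gamma$. Hence
$$\hat\sigma_k\le\tau_k-3\gamma,\qquad\hat\sigma_k-\rho\le\tau_j-3\gamma\quad\text{for all }j.$$
The second inequality and the previous paragraph show that the true mapping $h$ is a rival for $\hat\theta$. The two inequalities together show that its levels satisfy $\hat z_k(h)\le\tau_k-3\gamma$.

Apply (3) for $\hat\theta$ to this rival, and let $\mathcal J$ consist of the optimal pairs of the classes in $S$. We obtain
$$\sum_{(k,i)\in\mathcal J}t_{ki}I(\hat\theta_{ki},\hat z_k(h))\ge\tilde f(n).$$
On $\mathcal J$ we have $\hat\theta_{ki}\le\hat z_k(h)\le\theta_{ki}-3\gamma$, so (6) holds. This is again a contradiction.

Thus $S=\emptyset$ and all leaders are optimal. They are correctly ordered because their estimates are accurate. Certified rounds therefore contribute $O(1)$ regret.

#### 6.2.2 Uncertified rounds

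Let $x^\star$ be the minimizer of least Euclidean norm in the definition of $c(\theta)$, and fix $\eta>0$. By Lemma 5 in the appendix, there is a $t_0$ with the following property. Whenever
$$\underline t\ge t_0\quad\text{and}\quad\|\hat\theta-\theta\|_\infty\le\underline t^{-1/3},$$
we have $\hat\theta\in\Theta$, all leaders are optimal and correctly ordered, and $\|\hat x-x^\star\|_\infty\le\eta$. Call such rounds *settled*.

Let $\nu'$ be the maximum of $t_0$ and of all $t\geq1$ for which some pair has $|\hat\theta^{(t)}_{ki}-\theta_{ki}|>t^{-1/3}$. Hoeffding's inequality gives $\mathbb E[\nu'^2]<\infty$. In an unsettled round, $\underline t\le\nu'$. Let $\kappa_T$ be the number of uncertified rounds up to $T$.

*Unsettled tracking rounds.* In these rounds $\sqrt\kappa<\underline t\le\nu'$. So there are at most $\nu'^2$ of them.

*Settled tracking rounds.* A pair is explored only while $t_{ki}<(x^\star_{ki}+\eta)\tilde f(T)$. By Lemma 1, these rounds contribute regret at most
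$$\sum w_{ki}\big[(x_{ki}^\star+\eta)\tilde f(T)+1\big].\tag{7}$$
We also need to bound their number. The set $\mathcal X(\hat\theta)$ is upward closed and the round is uncertified, so some class has an item with $t_{ki}<\hat x_{ki}\tilde f(n)$. Designate the first such item of the first such class. It is observed with probability at least $\phi p$. By (5), the expected number of settled tracking rounds is $O(\log T)$.

*Estimation rounds.* In these rounds $\underline t\le\nu'+\sqrt{\kappa_T}$. Designate the item that would be placed first for a class whose smallest count equals $\underline t$. It is observed with probability at least $\phi$. By (5), the expected number of estimation rounds is at most
$$KN\phi^{-1}\big(1+\mathbb E\nu'+\sqrt{\mathbb E\kappa_T}\big).$$

Adding the three counts gives $\mathbb E\kappa_T=O(\log T+\sqrt{\mathbb E\kappa_T})$, and hence $\mathbb E\kappa_T=O(\log T)$. The expected number of estimation rounds is therefore $O(\sqrt{\log T})$, and the total regret is at most (7) plus $O(\sqrt{\log T})$.

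Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. This gives $\limsup R^\pi_\theta(T)/\log T\le c(\theta)$. In particular PIE-M is uniformly good, and Theorem 1 gives the reverse inequality. □

## 7. CONCLUSION

We determined the cost of learning the mapping from user classes to topics when the relevance thresholds are unknown. The cost is always logarithmic in the horizon, but most classes need not pay it when $\omega$ is small. One scout searches the catalogue, and the $\omega$ classes that remain in doubt try each other's topics.

Two questions remain open. Our analysis excludes ties, and the finite-time bound of PIE-S deteriorates near them. We also do not know whether a single algorithm can combine the exact constant of PIE-M with the additive term of PIE-S.

## APPENDIX

### A. PROOF OF LEMMA 1

Drop the class index and number the items by decreasing relevance. Set $q_i=1-\theta_i$, $Q_s=\prod_{s'\le s}q_{u_{s'}}$ and $Q_s^\star=\prod_{s'\le s}q_{s'}$. Then $Q_s\ge Q_s^\star$, and slot $s$ is observed with probability $Q_{s-1}$. The regret of $u$ is $\sum_s\Delta_s(Q_s-Q_s^\star)$.

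In Case 1, if $u_s$ is suboptimal, then
$$\Delta_s(Q_s-Q_s^\star)\ge\Delta_LQ_{s-1}(q_{u_s}-q_s)\ge\Delta_LQ_{s-1}(\tau-\theta_{u_s}).$$
All the other terms are nonnegative.

In Case 2, obtain a list $v$ from $u$ by replacing its suboptimal items with the missing optimal ones. Telescoping gives
$$Q_L-Q_L^\star=\sum_sQ_{s-1}(q_{u_s}-q_{v_s})\prod_{s'>s}q_{v_{s'}}.$$
The terms in which $u_s$ is optimal vanish. In the others, $q_{u_s}-q_{v_s}\ge\tau-\theta_{u_s}$, and the last product is at least $Q^\star_{L-1}=p_k$.

In both cases, the list that explores item $i$ has regret $\Delta_Lp_k(\tau-\theta_i)$. It observes $i$ with probability $p_k$ in Case 1 and with probability 1 in Case 2. This gives the equality. □

### B. SUPPORTING LEMMAS FOR THE PROOF OF THEOREM 3

**LEMMA 4.** *Under any algorithm, the probability that (6) holds in round $n$ for some set $\mathcal J$ of optimal pairs is $O(1/(n\log^2n))$.*

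*Proof.* Let $M=\lceil\log(n+2)\rceil$, and consider the grid $\{(2j-1)/(2M):1\le j\le M\}$. Every $a\in[0,1]$ has a nearest grid point $\lambda$, which satisfies
$$I(a,\lambda)\le\frac{(a-\lambda)^2}{\lambda(1-\lambda)}\le\frac1M.$$
For a fixed set $\mathcal J$ and fixed grid points $(\lambda_{ki})$, the variable
$$\Lambda=\exp\sum_{(k,i)\in\mathcal J}t_{ki}\big[I(\hat\theta_{ki},\theta_{ki})-I(\hat\theta_{ki},\lambda_{ki})\big]$$
is a likelihood ratio of the history. Hence $\mathbb E\Lambda=1$.

If (6) holds, Pinsker's inequality gives $I(\hat\theta_{ki},\theta_{ki})\ge2\gamma^2$ on $\mathcal J$. For large $n$, choosing the nearest grid points then yields
$$\log\Lambda\ge\Big(1-\frac1{2\gamma^2M}\Big)\tilde f(n)=\tilde f(n)-O(1).$$
There are $(M+1)^{KL}$ choices of $\mathcal J$ and grid points. By Markov's inequality and a union bound, the probability is $O((M+1)^{KL}e^{-\tilde f(n)})=O(1/(n\log^2n))$. □

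**LEMMA 5.** *As $\epsilon\to0$, $x(\lambda,\epsilon)\to x^\star$ uniformly over all $\lambda$ with $\|\lambda-\theta\|_\infty\le\epsilon^2$.*

*Proof.* For small $\epsilon$, such a $\lambda$ lies in $\Theta$. By (A2), it has the same ordered optimal items, mapping and rivals as $\theta$.

The prices, and the divergences that appear in (2) and (3), are positive and Lipschitz near $\theta$. Their values at $\lambda$ and $\theta$ therefore agree up to a factor $\alpha=1+O(\epsilon^2)$, with $\alpha\geq1$. Writing $x=x(\lambda,\epsilon)$, we get $\alpha x^\star\in\mathcal X(\lambda)$ and $\alpha x\in\mathcal X(\theta)$. Consequently,
$$\langle w(\lambda),x\rangle\ge\alpha^{-2}c(\theta),\qquad\langle w(\lambda),x\rangle+\epsilon\|x\|_2^2\le\alpha^2\big(c(\theta)+\epsilon\|x^\star\|_2^2\big).$$
It follows that $\|x\|_2^2\le\|x^\star\|_2^2+O(\epsilon)$ and $\langle w(\lambda),x\rangle\to c(\theta)$. So $x$ stays bounded, and each of its limit points is an optimal solution for $\theta$ of norm at most $\|x^\star\|_2$. The only such point is $x^\star$. □
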